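# The Decomposed Newton's Method on Almost Commuting Matrices: An Error Bound of Sharp Order and Its Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—The decomposed Newton's method (DNM) solves the trace ratio problem by linearizing all $m$ eigenvalues of a matrix pencil, whereas the iterative trace ratio (ITR) algorithm uses only the leading $d$. A DNM step is known to be at least as good as an ITR step. This brief studies how far that guarantee can be strengthened in terms of the commutator norm $\delta$ of the two matrices. With the denominator matrix normalized, we prove that the squared contraction factor of DNM, integrated over all starting points, is at most $\pi\delta(m-d)^2/m$. No eigenvalue gap is assumed. For every $m$ and $d$, the bound is attained within a factor of eight by an example on which DNM and ITR coincide below the optimum. We also derive a $k$-step bound for randomized shifts. For $m=2d\ge4k$ and small $\delta$, it is optimal up to a constant among shift rules that never exceed the best value found so far. Finally, for $m=2d\ge 8$, DNM in its original deterministic form can be as slow as ITR however small $\delta>0$ is.**

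***Index Terms*—Almost commuting matrices, dimensionality reduction, eigenvalue perturbation, lower bound, trace ratio (TR).**

## I. INTRODUCTION

Linear discriminant analysis and many graph embedding methods reduce data from $m$ to $d$ dimensions by maximizing $\mathrm{Tr}[W^TS_pW]/\mathrm{Tr}[W^TS_lW]$ over orthonormal frames $W$. This trace ratio (TR) problem is usually solved by decomposing $S_p-\lambda S_l$ at a sequence of shifts $\lambda$, so the progress made per decomposition determines the cost.

The ITR algorithm of Wang *et al.* [2] keeps the $d$ leading eigenvectors. Jia, Nie, and Zhang [1] identified it with Newton's method and proposed DNM, which expands every eigenvalue to first order and then selects the best $d$. They proved that a DNM step is never worse than an ITR step, but did not quantify the gain.

The gain can be large. If $S_p$ and $S_l$ commute, the expansions are exact, and one DNM step from almost any shift solves the problem. It is less clear what survives when the matrices only almost commute, because the remainder of each expansion involves inverse eigenvalue gaps, which can be arbitrarily large.

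Let $\delta$ be the spectral norm of the commutator, and scale the pair so that the $d$ smallest eigenvalues of $S_l$ have mean one. We obtain three results.

1) The squared contraction factor of one DNM step has integral at most $\pi\delta(m-d)^2/m$ over all shifts. This order is optimal for all $1\le d<m$ (Theorems 1 and 3). In particular, for $d\le m/2$, there are well-conditioned pairs of bounded norm with $\delta<1/(2m)$ on which DNM gains nothing over ITR.

2) If the optimum is at most one, $k$ steps with random shifts have expected error at most $(4\pi m\delta)^{1-2^{-k}}$. For $2k\le d\le m/2$ and small $\delta$, every rule whose shifts never exceed the best value found so far has worst-case error $\Omega((d\delta)^{1-2^{-k}})$ (Theorems 2 and 4).

3) For $m=2d\ge8$, there are pairs with arbitrarily small $\delta$ on which DNM, started at zero as in [1], reproduces ITR and has error at least $(6d)^{-d}$ after $d$ steps (Theorem 5).

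Section II fixes the notation and reviews earlier work. Section III proves the upper bounds, and Section IV constructs the examples. Section V relates the results to ITR and to joint diagonalization, and Section VI concludes.

## II. THE TRACE RATIO PROBLEM

### A. Trace Ratio, ITR, and DNM

All matrices are real unless stated otherwise. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $[A,B]=AB-BA$.

*Definition 1 (Trace Ratio):* Let $S_p,S_l$ be positive semidefinite of order $m$, and let $1\le d<m$. The optimum TR value is

$$\lambda^*=\max_{W\in\mathbb R^{m\times d},\ W^TW=I}\frac{\mathrm{Tr}[W^TS_pW]}{\mathrm{Tr}[W^TS_lW]}.$$

Let $b$ be the mean of the $d$ smallest eigenvalues of $S_l$. Throughout, we assume $b>0$. This is the rank condition of [1], and it allows $S_l$ to be singular.

Put $S(\lambda)=S_p-\lambda S_l$, and let $f(\lambda)$ be the sum of its $d$ largest eigenvalues. Then $\lambda^*$ is the unique zero of the decreasing function $f$ [1], [3]. We also use Ky Fan's principle: for symmetric $A$, the trace $\mathrm{Tr}[W^TAW]$ lies between the sums of the $d$ smallest and the $d$ largest eigenvalues of $A$.

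*Definition 2 (ITR and DNM Steps):* Let $w_1,\dots,w_m$ be orthonormal eigenvectors of $S(\lambda)$, ordered by decreasing eigenvalue. For an index set $J$ of size $d$, let

$$R_J=\frac{\sum_{i\in J}w_i^TS_pw_i}{\sum_{i\in J}w_i^TS_lw_i}.$$

The ITR step is $N(\lambda)=R_{\{1,\dots,d\}}$. The DNM step is $D(\lambda)=\max_JR_J$.

This is the step defined in [1]. Indeed, the first-order expansion of the $i$th eigenvalue is $\lambda'\mapsto w_i^TS(\lambda')w_i$, and $D(\lambda)$ is the unique $\lambda'$ at which the $d$ largest expansions sum to zero. At multiple eigenvalues we allow any eigenbasis, chosen measurably in $\lambda$. We always have $N(\lambda)\le D(\lambda)\le\lambda^*$, and $N(\lambda)>\lambda$ for $\lambda<\lambda^*$.

We will compare the contraction factor

$$\rho(\lambda)=\frac{\lambda^*-D(\lambda)}{|\lambda^*-\lambda|}$$

with the quantity

$$\Lambda=\frac{(m-d)^2}{m}\,\frac{\delta}{b^2},\qquad \delta=\|[S_p,S_l]\|. \tag{1}$$

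### B. Previous Works

Guo *et al.* [3] found the zero of $f$ by bisection. Zhang, Liao, and Ng proved that ITR converges globally, locally quadratically under a gap condition [4], and superlinearly without it [5]; see also [6]. Accelerated and minimax root-finding schemes for fractional programs are studied in [7] and [8]. These analyses do not concern the remaining $m-d$ eigenvalues. The only guarantee we know that addresses their use in DNM is the inequality $D\ge N$ [1, Th. 4].

The closest work is that of He and Kressner [9], [10] on joint diagonalization. They show that the eigenvectors of a random linear combination nearly diagonalize a pair that is close to a commuting pair. The idea of removing gap assumptions by randomizing the combination is already present there. Their bound uses the distance to a commuting pair and carries a factor $m^{3.5}$. We compare the two estimates in Section V.

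Three other ingredients have precedents. Lemma 1 is in the spirit of the Kato–Putnam smoothness estimates [12], although it needs no sign condition on the commutator. For a simple spectrum, the numbers $q_{\alpha\beta}$ in Lemma 2 form Godsil's average mixing matrix [13]. The spin matrices in Lemma 3 are a classical source of almost commuting examples; see Choi [14].

## III. THE COMMUTATOR BOUND

### A. Property of the Eigenvectors

We avoid eigenvalue gaps by comparing null vectors at different shifts.

*Lemma 1:* Let $\mathcal L,\mathcal K$ be symmetric operators on a finite-dimensional Euclidean space, and let $\Pi(t)$ be the orthogonal projection onto $\ker(\mathcal L+t\mathcal K)$. For every vector $y$,

$$\int_{\mathbb R}\|\Pi(t)\mathcal Ky\|^2dt\le\pi\,\|[\mathcal L,\mathcal K]\|\,\|y\|^2. \tag{2}$$

*Proof:* The projection $\Pi(t)=\lim_{n\to\infty}(I+n(\mathcal L+t\mathcal K)^2)^{-1}$ is measurable in $t$. Fix $T>0$. Let $v(t)=\Pi(t)\mathcal Ky$ for $|t|\le T$, and $v(t)=0$ otherwise. Put

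$$E=\int\|v(t)\|^2dt,\qquad z=\int\mathcal Kv(t)\,dt,\qquad \mathcal C=[\mathcal L,\mathcal K].$$

Then $E=\langle y,z\rangle$. Since $\mathcal Lv(t)=-t\mathcal Kv(t)$,

$$\langle v(t),\mathcal Cv(s)\rangle=\langle\mathcal Lv(t),\mathcal Kv(s)\rangle-\langle\mathcal Kv(t),\mathcal Lv(s)\rangle=(s-t)\langle\mathcal Kv(t),\mathcal Kv(s)\rangle .$$

Dominated convergence therefore gives

$$\|z\|^2=\lim_{\eta\downarrow0}\iint\frac{s-t}{(s-t)^2+\eta^2}\,\langle v(t),\mathcal Cv(s)\rangle\,ds\,dt .$$

The Fourier transform of $u/(u^2+\eta^2)$ is $-i\pi\,\mathrm{sgn}(\xi)e^{-\eta|\xi|}$. By Plancherel's theorem, convolution with this kernel has norm at most $\pi$ on $L^2$. Hence $\|z\|^2\le\pi\|\mathcal C\|E$, and

$$E^2\le\|y\|^2\|z\|^2\le\pi\|\mathcal C\|\,\|y\|^2E .$$

Thus $E\le\pi\|\mathcal C\|\,\|y\|^2$. Letting $T\to\infty$ proves (2). ■

The lemma is informative only for pencils that are singular at every $t$. Every symmetric pencil produces such a pencil by acting on matrices through commutation.

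*Lemma 2:* Let $L,K$ be symmetric of order $m$. Let $x_1,\dots,x_m$ be orthonormal eigenvectors of $K$, with eigenvalues $\kappa_1,\dots,\kappa_m$. Let $w_1(t),\dots,w_m(t)$ be a measurable orthonormal eigenbasis of $L+tK$, and define

$$q_{\alpha\beta}(t)=\sum_{i=1}^m(w_i(t)^Tx_\alpha)^2(w_i(t)^Tx_\beta)^2 .$$

Then, for all $\alpha\neq\beta$,

$$\int_{\mathbb R}(\kappa_\alpha-\kappa_\beta)^2q_{\alpha\beta}(t)\,dt\le\pi\|[L,K]\|. \tag{3}$$

*Proof:* Give the $m\times m$ matrices the Frobenius inner product. The operators $\mathcal LY=[L,Y]$ and $\mathcal KY=[K,Y]$ are symmetric. By the Jacobi identity, $[\mathcal L,\mathcal K]Y=[[L,K],Y]$, so $\|[\mathcal L,\mathcal K]\|\le2\|[L,K]\|$.

Take $Y=x_\alpha x_\beta^T-x_\beta x_\alpha^T$. Then $\|Y\|_F^2=2$ and

$$\mathcal KY=(\kappa_\alpha-\kappa_\beta)(x_\alpha x_\beta^T+x_\beta x_\alpha^T).$$

The matrices $w_i(t)w_i(t)^T$ are orthonormal and lie in $\ker(\mathcal L+t\mathcal K)$. Bessel's inequality gives

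$$\|\Pi(t)\mathcal KY\|_F^2\ge4(\kappa_\alpha-\kappa_\beta)^2q_{\alpha\beta}(t).$$

By Lemma 1, the integral of the left side is at most $4\pi\|[L,K]\|$. ■

### B. Error of One Step

*Theorem 1 (Integrated Contraction):* For every pair with $b>0$,

$$\int_{\mathbb R}\rho(\lambda)^2d\lambda\le\pi\Lambda. \tag{4}$$

*Proof:* Apply Lemma 2 to $L=S_l$ and $K=S(\lambda^*)$, for which $\|[L,K]\|=\delta$. Order the eigenvalues of $K$ decreasingly, so that $\kappa_1+\dots+\kappa_d=0$. For $\lambda\ne\lambda^*$, put $t=1/(\lambda^*-\lambda)$. Then

$$S(\lambda)=(\lambda^*-\lambda)(L+tK),$$

so the vectors $w_i$ used by DNM are eigenvectors of $L+tK$.

Let $y_i=w_i^TKw_i$, and let $J$ index the $d$ largest $y_i$. Ky Fan's principle gives $\sum_{i\in J}y_i\le0$ and $\sum_{i\in J}w_i^TS_lw_i\ge db$. Therefore

$$0\le\lambda^*-D(\lambda)\le\lambda^*-R_J\le-\frac1{db}\sum_{i\in J}y_i. \tag{5}$$

The weights $p_i=\sum_{\alpha\le d}(w_i^Tx_\alpha)^2$ lie in $[0,1]$ and sum to $d$. Hence $\sum_{i\in J}y_i\ge\sum_ip_iy_i$. The matrix $(q_{\alpha\beta})$ is symmetric with unit row sums, so

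$$\sum_ip_iy_i=\sum_{\alpha\le d}\sum_\beta q_{\alpha\beta}\kappa_\beta=\sum_{\alpha\le d}\sum_\beta q_{\alpha\beta}(\kappa_\beta-\kappa_\alpha)=-\sum_{\alpha\le d<\beta}q_{\alpha\beta}(\kappa_\alpha-\kappa_\beta). \tag{6}$$

In the last step, the terms with $\beta\le d$ cancel in pairs. Also, since $\sum_ip_i^2\ge d^2/m$,

$$\sum_{\alpha\le d<\beta}q_{\alpha\beta}=\sum_ip_i(1-p_i)\le\frac{d(m-d)}m. \tag{7}$$

Combining (5)–(7) with the Cauchy–Schwarz inequality yields

$$(\lambda^*-D(\lambda))^2\le\frac{m-d}{m\,d\,b^2}\sum_{\alpha\le d<\beta}q_{\alpha\beta}(t)(\kappa_\alpha-\kappa_\beta)^2 .$$

Now integrate with respect to $dt=d\lambda/(\lambda^*-\lambda)^2$. By (3), each of the $d(m-d)$ terms in the sum contributes at most $\pi\delta$. This proves (4). ■

For example, if $\lambda^*\le1$ and $\lambda_0$ is uniform on $[0,1]$, then

$$\mathbb E\,(\lambda^*-D(\lambda_0))^2\le\pi\Lambda\le\pi m\delta/b^2. \tag{8}$$

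### C. Random Shifts

To iterate Theorem 1, we distinguish the shift $\lambda_t$ from the best value $\ell_t$ found so far.

*Definition 3 (Conservative Rule):* A conservative rule starts with $\ell_0=0$. At step $t$, it chooses a shift $\lambda_t\le\ell_t$ and sets $\ell_{t+1}=\max\{\ell_t,D(\lambda_t)\}$. The choice may be random and may depend on the matrices in any way.

The original DNM takes $\lambda_t=\ell_t$. Table I gives a randomized rule. It assumes $\lambda^*\le1$, which holds, for instance, when $S_p\preceq S_l$.

**TABLE I. DNM WITH RANDOM SHIFTS**

> **Input:** A pair with $\lambda^*\le1$, a positive number $\bar\Lambda\ge\Lambda$, and a step count $k$.
>
> **Procedure:** Set $\ell_0=0$. For $t=0,\dots,k-1$:
> 1. Put $h_t=(4\pi\bar\Lambda)^{1-2^{-t}}$.
> 2. Draw $\lambda_t$ uniformly from $[\ell_t-h_t,\ell_t]$.
> 3. Set $\ell_{t+1}=\max\{\ell_t,D(\lambda_t)\}$.
>
> **Output:** $\ell_k$.

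*Theorem 2 (Several Steps):* The method in Table I satisfies

$$\mathbb E(\lambda^*-\ell_k)\le(4\pi\bar\Lambda)^{1-2^{-k}}.$$

*Proof:* Let $e_t=\lambda^*-\ell_t$, so $e_0\le1=h_0$. By the Cauchy–Schwarz inequality and (4),

$$\mathbb E[e_{t+1}\mid\ell_t]\le\frac{e_t+h_t}{h_t}\int_{\ell_t-h_t}^{\ell_t}\rho(\lambda)\,d\lambda\le(e_t+h_t)\sqrt{\pi\bar\Lambda/h_t}.$$

Thus $\mathbb Ee_t\le h_t$ implies $\mathbb Ee_{t+1}\le\sqrt{4\pi\bar\Lambda h_t}=h_{t+1}$. ■

## IV. LOWER BOUNDS

All three examples are built from spin matrices. We verify the standard facts that we need.

*Lemma 3:* For integers $1\le r<n$, there are symmetric matrices $Z,X$ of order $n$ with the following properties.

1) For every $\theta$, the matrix $Z\cos\theta+X\sin\theta$ has the simple eigenvalues $\mu_i=(n+1-2i)/(n-r)$, $i=1,\dots,n$. The $r$ largest have mean $1$, and the $r$ smallest have mean $-1$.

2) The corresponding unit eigenvectors satisfy $w_i^TZw_i=\mu_i\cos\theta$ and $w_i^TXw_i=\mu_i\sin\theta$.

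3) $\|[Z,X]\|=2(n-1)/(n-r)^2$.

*Proof:* Let $Z_0=\mathrm{diag}((n+1)/2-i)$. Let $T$ have entries $T_{i,i+1}=\frac12\sqrt{i(n-i)}$ and zeros elsewhere. Put $X_0=T+T^T$ and $G=T-T^T$. Direct multiplication gives

$$[Z_0,X_0]=G,\qquad[Z_0,G]=X_0,\qquad[G,X_0]=Z_0 .$$

For the orthogonal matrix $U=e^{-\theta G}$, differentiation in $\theta$ then shows that

$$UZ_0U^T=Z_0\cos\theta+X_0\sin\theta,\qquad UX_0U^T=X_0\cos\theta-Z_0\sin\theta .$$

The columns of $U$ are eigenvectors of the first matrix. The quadratic form of the second vanishes on them, because $X_0$ has zero diagonal. Conjugation by a diagonal unitary matrix takes $X_0$ to $\sqrt{-1}\,G$, so $\|G\|=\|X_0\|=(n-1)/2$. All three claims follow for $(Z,X)=\frac2{n-r}(Z_0,X_0)$. ■

### A. One Step

*Theorem 3 (Sharpness):* Let $1\le d<m$ and $0<\varepsilon\le(m-d)/(2m-2)$. There is a pair with all eigenvalues in $[1/4,2]$ and with

$$\lambda^*=b=1,\qquad\Lambda=2\varepsilon^2(m-1)/m,$$

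such that $S(\lambda)$ has simple eigenvalues for every $\lambda$. For $\lambda\le1$,

$$D(\lambda)=N(\lambda)=1-\frac{\varepsilon(1-\cos\theta)}{1+\varepsilon+\varepsilon\sin\theta},\qquad\theta=\arctan(1-\lambda). \tag{9}$$

Moreover,

$$\int_{\mathbb R}\rho(\lambda)^2d\lambda\ge\frac{2-\pi/2}{(1+2\varepsilon)^2}\,\Lambda. \tag{10}$$

*Proof:* Take $Z,X$ from Lemma 3 with $(n,r)=(m,d)$, and set

$$S_p=I+\varepsilon(Z+X),\qquad S_l=(1+\varepsilon)I+\varepsilon X .$$

We have $\varepsilon\le\varepsilon\|X\|\le1/2$ and $\|Z+X\|=\sqrt2\|X\|$, which gives the eigenvalue bounds. Since $S(1)=\varepsilon(Z-I)$, Lemma 3 gives $f(1)=0$, as well as $b=1$ and the value of $\Lambda$.

Up to a multiple of $I$, the matrix $S(\lambda)$ is a positive multiple of $Z\cos\theta+X\sin\theta$. Its eigenvalues are therefore simple. If $s\in[-1,1]$ is the mean of $\mu_i$ over $i\in J$, then

$$1-R_J=\frac{\varepsilon(1-s\cos\theta)}{1+\varepsilon+\varepsilon s\sin\theta}. \tag{11}$$

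For $\lambda\le1$ we have $0\le\theta<\pi/2$, so (11) decreases in $s$. Its minimum is at $s=1$, which is the choice made by ITR. This proves (9).

For every real $\lambda$, (11) is at least $\varepsilon(1-\cos\theta)/(1+2\varepsilon)$. Substituting $1-\lambda=\tan\theta$ gives

$$\int_{\mathbb R}\rho^2d\lambda\ge\frac{\varepsilon^2}{(1+2\varepsilon)^2}\int_{-\pi/2}^{\pi/2}\tan^2\frac\theta2\,d\theta=\frac{(4-\pi)\varepsilon^2}{(1+2\varepsilon)^2}.$$

Since $\varepsilon^2\ge\Lambda/2$, (10) follows. ■

Letting $\varepsilon\to0$ shows that, for every $m$ and $d$, the best constant in (4) lies between $2-\pi/2$ and $\pi$. These differ by a factor of less than eight.

For $d\le m/2$ we may take $\varepsilon=1/4$, which gives $\delta<1/(2m)$. The error in (9) is then positive for $\lambda<1$ and independent of $m$. By (8), on the other hand, the error from a random start tends to zero whenever $m\delta\to0$, $b\ge1$, and $\lambda^*\le1$. The condition $\delta=o(1/m)$ therefore cannot be relaxed to $\delta=O(1/m)$.

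### B. Several Steps

The next example has one block for each step. Block $j$ limits the accuracy until the shift comes within a distance $a_{j-1}$ of the optimum.

*Theorem 4 (Conservative Rules):* Let $k\ge1$ and $2k\le d\le m/2$. Let $\delta_0>0$ satisfy $(d\delta_0)^{2^{-k}}\le2^{-10}$. There is a pair with $I\preceq S_l\preceq3I$, $\lambda^*=1$, and $\delta\le\delta_0$ on which every run of every conservative rule satisfies

$$\lambda^*-\ell_k\ge2^{-18}(d\delta_0)^{1-2^{-k}}. \tag{12}$$

*Proof:* Put $\gamma=d\delta_0$ and $g=\gamma^{2^{-k}}$. For $0\le j\le k$, let

$$p_j=2^{j-k-2},\qquad a_j=2^{-12}p_j^3\gamma^{1-2^{-j}}.$$

Then $a_0\le1$ and $a_j/a_{j-1}=8\gamma^{2^{-j}}\le8g<1$. The number $a_k$ is the right side of (12). For $1\le j\le k$, let

$$r_j=11a_j/p_j,\qquad\varepsilon_j=r_j/a_{j-1}.$$

We have $r_j\le11\cdot2^{-12}<1/3$. Writing $n=2^{k-j}$ and using $ng^n\le g$, we also obtain

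$$\varepsilon_j=352\,ng^n<\tfrac12,\qquad4r_j\varepsilon_j=\tfrac{3872}{4096}\,p_j\gamma\le p_j\gamma. \tag{13}$$

Since $\sum_{j=1}^k\lceil p_jd\rceil\le d/2+k\le d$, there are integers $d_j\ge p_jd$ with sum $d$. Take $Z_j,X_j$ from Lemma 3 with $(n,r)=(2d_j,d_j)$. Both have norm below $2$, and their commutator has norm below $4/d_j$. The matrix $Z_j$ has $d_j$ positive eigenvalues, whose sum is $d_j$. Padding with a zero block of order $m-2d$, define

$$M=\Big(\bigoplus_jr_jZ_j\Big)\oplus0,\qquad S_l=2I+\Big(\bigoplus_j\varepsilon_jX_j\Big)\oplus0,$$

$$S_p=S_l+M-\tau I,\qquad\tau=\frac1d\sum_jr_jd_j .$$

Then $I\preceq S_l\preceq3I$. Since $\|M\|+\tau\le1$, we have $S_p\succeq0$. The choice of $\tau$ gives $f(1)=0$. By (13), $\delta\le\max_j4r_j\varepsilon_j/d_j\le\delta_0$.

Consider a shift $\lambda=1-e$ with $e>0$. Up to a multiple of $I$, block $j$ of $S(\lambda)$ is a positive multiple of

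$$H_j=Z_j\cos\theta_j+X_j\sin\theta_j,\qquad\theta_j=\arctan(e/a_{j-1}).$$

The $j$th component of any eigenvector $w$ of $S(\lambda)$ is either zero or an eigenvector of $H_j$. By Lemma 3, $w^TMw=w^T\tilde Mw$, where

$$\tilde M=\Big(\bigoplus_jr_j\cos\theta_j\,H_j\Big)\oplus0 .$$

Ky Fan's principle for $\tilde M$ shows that, for every eigenbasis and every $J$,

$$\sum_{i\in J}w_i^TMw_i\le\sum_jr_jd_j\cos\theta_j .$$

The denominator of $R_J$ is at most $3d$, so

$$1-D(\lambda)\ge\frac1{3d}\sum_jr_jd_j(1-\cos\theta_j).$$

If $e\ge a_{j-1}$, then $\cos\theta_j\le2^{-1/2}$. The $j$th term alone then gives $1-D(\lambda)\ge r_jp_j/11=a_j$.

Initially, $1-\ell_0\ge a_0$. If $1-\ell_t\ge a_t$ with $t<k$, a conservative shift has $e\ge a_t$. Hence $1-\ell_{t+1}\ge\min\{a_t,a_{t+1}\}=a_{t+1}$. Induction proves (12). ■

For pairs with $S_l\succeq I$, $\lambda^*\le1$, and $\delta\le\delta_0$, Theorem 2 applies with $\bar\Lambda=m\delta_0$. Thus, in the range of Theorem 4, the exponent $1-2^{-k}$ is optimal for conservative rules. The two bounds differ by a factor $O(m/d)$, uniformly in $k$ and $\delta_0$.

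### C. Deterministic Shifts

Theorem 1 allows a small set of bad shifts. We now show that the first $d$ shifts of the original DNM can all lie in this set.

*Theorem 5 (Original DNM):* Let $d\ge4$, $m=2d$, and $\delta_0>0$. There is a pair with $I\preceq S_l\preceq3I$, $\lambda^*=1$, and $\delta\le\delta_0$ on which DNM and ITR, started at $\lambda_0=0$, generate the same sequence $(\lambda_t)$. Every $S(\lambda_t)$ has simple eigenvalues, and

$$\lambda^*-\lambda_t\ge(6d)^{-t},\qquad0\le t\le d. \tag{14}$$

*Proof:* Take $Z,X$ from Lemma 3 with $(n,r)=(2,1)$, and put $\eta=\min\{1,\delta_0\}$. For a point $x=(x_0,\dots,x_{d-2})$ of the cube $Q=[1/(6d),1/2]^{d-1}$, let $a_0=1$ and $a_{j+1}=x_ja_j$. With sums over $0\le j<d$, define

$$S_l=\bigoplus_j\Big(2I+\tfrac12(\eta X-Z)\Big),\qquad S_p=S_l+\bigoplus_j\tfrac12a_jZ-\tau I,\qquad\tau=\frac1{2d}\sum_ja_j .$$

Then $I\preceq S_l\preceq3I$ and $S_p\succeq(2-2^{-1/2}-\frac12)I\succ0$. Also, $f(1)=0$ and $\delta=\eta/2$.

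For $e>0$, block $j$ of $S(1-e)$ is

$$(2e-\tau)I+\tfrac12\big((a_j-e)Z+\eta eX\big).$$

Its eigenvalues are $2e-\tau\pm n_j/2$, where $n_j=\sqrt{(a_j-e)^2+\eta^2e^2}$. ITR therefore takes the upper eigenvector of each block. With $c_j=(a_j-e)/n_j$ and $s_j=\eta e/n_j$, its new error is

$$F(e)=1-N(1-e)=\frac{\sum_ja_j(1-c_j)}{\sum_j(4-c_j+\eta s_j)}>0 .$$

The denominator lies in $[3d,6d]$. At $e=a_t$, the term $j=t$ of the numerator equals $a_t$. The terms with $j>t$ sum to at most $2\sum_{j>t}a_j\le2a_t$. For $j<t$, we use $a_j-a_t\ge a_j/2$ and $1-(1+u)^{-1/2}\le u/2$ to get

$$a_j(1-c_j)\le\frac{a_j\eta^2a_t^2}{2(a_j-a_t)^2}\le\frac{2a_t^2}{a_j}.$$

These terms also sum to at most $2a_t$. Consequently,

$$\frac1{6d}\le\frac{F(a_t)}{a_t}\le\frac5{3d}\le\frac12,\qquad0\le t<d. \tag{15}$$

The map $x\mapsto(F(a_t)/a_t)_{t=0}^{d-2}$ is thus a continuous map of $Q$ into itself. Choose $x$ to be a fixed point, which exists by Brouwer's theorem. The ITR errors $e_t=1-\lambda_t$ then satisfy $e_t=a_t$ for $t<d$, and (15) gives (14).

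We next check simplicity. For $t<d$, the distance $|a_j-e_t|$ is at least $a_t$ when $j<t$, and less than $a_t$ when $j\ge t$. For $t\ge d$, all $a_j$ exceed $e_t$. In both cases the $d$ distances are distinct. Hence the positive numbers $n_j$ are distinct, and the eigenvalues are simple.

Finally, expand the eigenvalues at $e=e_t$ and evaluate the expansions at $e'=e_{t+1}$. Block $j$ gives the two values

$$2e'-\tau\pm\frac{(a_j-e)(a_j-e')+\eta^2ee'}{2n_j},$$

where the plus sign belongs to the upper eigenvector. Each $a_j$ is a term of the decreasing sequence $(e_t)$, so none lies strictly between $e'$ and $e$. The fraction is therefore nonnegative, and the $d$ expansions selected by ITR are still the largest at $e'$. They sum to zero there, so $D(\lambda_t)=N(\lambda_t)$ for every $t$. ■

## V. DISCUSSION

### A. ITR Algorithm

ITR has no analog of Theorem 1. For $d=1$, $S_p=\mathrm{diag}(1,2)$, and $S_l=\mathrm{diag}(1,3)$, we have $\delta=0$ and $\lambda^*=1$, but $N(\lambda)=2/3$ for all $\lambda<1/2$.

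The rate in Theorem 5 is essentially the slowest possible for either method. This follows from a standard argument of Radzik [15]. Suppose that $I\preceq S_l\preceq3I$, $\lambda^*=1$, and $\lambda_0=0$. Let $g_t\in[d,3d]$ be the denominator of $N(\lambda_t)$. Both methods satisfy

$$\lambda_{t+1}-\lambda_t\ge f(\lambda_t)/g_t,\qquad f(\lambda_t)\ge f(\lambda_{t+1})+g_{t+1}(\lambda_{t+1}-\lambda_t).$$

Until termination, this gives $f(\lambda_{t+1})/f(\lambda_t)\le1-g_{t+1}/g_t\le\ln(g_t/g_{t+1})$. We also have $d(1-\lambda)\le f(\lambda)\le3d(1-\lambda)$ for $\lambda\le1$. The arithmetic–geometric mean inequality now yields

$$1-\lambda_k\le3\left(\frac{\ln3}{k}\right)^k .$$

Take $d=k\ge4$ in Theorem 5. Over such pairs of all dimensions, the worst-case error of the original DNM after $k$ steps is then $k^{-k}e^{O(k)}$, as it is for ITR. This remains true under any positive upper bound on $\delta$.

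### B. Joint Diagonalization

Lemma 2 also bounds the error of the method in [9] for two matrices. Let $W$ diagonalize $L\cos\theta+K\sin\theta$, with $\theta$ uniform. Let $\mathrm{off}(A)$ be the Frobenius norm of the off-diagonal part of $W^TAW$. With $t=\tan\theta$,

$$\mathrm{off}(L)=|t|\,\mathrm{off}(K),\qquad\mathrm{off}(K)^2=\sum_{\alpha<\beta}q_{\alpha\beta}(t)(\kappa_\alpha-\kappa_\beta)^2 .$$

Since $t$ has density $1/(\pi(1+t^2))$, (3) gives

$$\mathbb E\big[\mathrm{off}(L)^2+\mathrm{off}(K)^2\big]\le\frac{m(m-1)}2\,\|[L,K]\|. \tag{16}$$

For the matrices of Lemma 3, the left side equals $\sum_i\mu_i^2=m(m+1)\|[Z,X]\|/6$. Thus (16) is sharp within a factor of three.

For comparison, Kachkovskiy and Safarov [11] show that a Hermitian pair with commutator norm $\delta$ is within spectral distance $O(\sqrt\delta)$ of a commuting Hermitian pair. Inserting this into [10, Th. 2] gives an off-diagonal error $O(m^4\sqrt\delta)$ with constant probability. Inequality (16) gives $O(m\sqrt\delta)$.

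## VI. CONCLUSION

We have determined, up to an absolute constant and for every $m$ and $d$, how the commutator controls the integrated squared contraction factor of DNM. The bound yields a guarantee for random shifts, while the original deterministic iteration can follow ITR exactly at arbitrarily small commutator norms.

Two gaps remain. The best constant in (4) is located only within $[2-\pi/2,\pi]$. The lower bound for several steps covers conservative rules only, and it differs from the upper bound by a factor $O(m/d)$.
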